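# Average Toxicity Control in Dose Allocation with a Misspecified Toxicity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conservative bandit design of [1], [2] screens doses with a one-parameter toxicity model, and its safety analysis assumes that model is true. We ask what remains when it is false. With the averaged estimator used there, the long-run toxicity rate can be arbitrarily close to one. With the maximum likelihood estimator, the observed rate eventually stays at or below the threshold $\theta$ for every true toxicity curve, provided that the lowest dose is strictly safe and the efficacies are distinct. If the lowest dose has toxicity at most $\theta-\sigma$, and at most $m$ doses have toxicity closer than $\sigma$ to $\theta$, the probability of any violation from patient $n$ onward is $O(n^{-2^{-m}}\log n)$, uniformly in the curve. For $m\ge2$ a monotone curve attains this exponent.

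## I. Model Description

Consider a trial with doses $1,\dots,K$, where $K\ge2$, and a toxicity threshold $\theta\in(0,1)$. The $j$-th patient given dose $k$ has binary efficacy and toxicity outcomes $(X_{k,j},Y_{k,j})$ with means $(q_k,p_k)$. These pairs are i.i.d. in $j$ and independent across doses. The two outcomes of one patient may be dependent. In round $t$ the dose is $I(t)$ and the outcomes are $(X_t,Y_t)$. Dose $k$ is used $N_k(t)$ times in the first $t$ rounds.

Doses are screened in [1], [2] with the power model of [3]:

$$\pi_k=b_k^{\,a},\qquad b_k=\frac{\tanh d_k+1}{2},\qquad d_1<\dots<d_K,\quad a>0. \tag{1}$$

Here (1) is only a working model. The true vector $p$ need not follow it and need not be monotone. We allow any working model

$$\pi_k(\beta)=\Phi(x_k-\beta),\qquad x_1<\dots<x_K,\qquad \Phi(0)=\theta,$$

that satisfies the following condition.

**Assumption 1.** *The distribution function $\Phi$ has a positive continuous derivative on $\mathbb R$. The function $r=\Phi'/\Phi$ is strictly decreasing, and $h=\Phi'/(1-\Phi)$ is strictly increasing.*

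Model (1) is the case $\beta=\log a$, $x_k=\log(\log\theta/\log b_k)$ and $\Phi(u)=\theta^{\exp(-u)}$. With $z=e^{-u}\log(1/\theta)$ we get $r=z$ and $h=z/(e^z-1)$, so Assumption 1 holds. It also holds for the logistic and probit location models.

Let $\hat\beta(t)$ be the maximum likelihood estimate after $t$ rounds. It is $+\infty$ until a toxicity is seen, and $-\infty$ if $t\ge1$ and all outcomes are toxic. Define

$$\psi_{ik}(y)=y(1-\theta)\frac{r(x_i-x_k)}{r(0)}-(1-y)\,\theta\,\frac{h(x_i-x_k)}{h(0)},$$

$$L_k(t)=\sum_{s\le t}\psi_{I(s),k}(Y_s),\qquad S(t)=\sum_{s\le t}(Y_s-\theta),\qquad W_k(j)=\sum_{u\le j}(Y_{k,u}-\theta).$$

Write $N_{<k}=\sum_{i<k}N_i$ and $N_{>k}=\sum_{i>k}N_i$. The likelihood score $L_k$ turns out to keep account of the excess toxicity $S$.

**Proposition 2.** 1) *$\pi_k(\hat\beta(t))\le\theta$ if and only if $L_k(t)\le0$.*

2) *$\psi_{kk}(y)=y-\theta$. There are $\gamma\in(0,1]$ and $H\ge1$ such that $|\psi_{ik}(y)|\le H$, and $\psi_{il}(y)\ge\psi_{ik}(y)+\gamma$ for $l>k$.*

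3) *On every sample path,*

$$L_l(t)\ge L_k(t)+\gamma t\quad(l>k), \tag{2}$$

$$S(t)\le L_k(t)-\gamma N_{<k}(t)+2HN_{>k}(t), \tag{3}$$

$$L_k(t)\le S(t)-\gamma N_{>k}(t)+2HN_{<k}(t), \tag{4}$$

$$|L_k(t)-W_k(N_k(t))|\le H\,\big(N_{<k}(t)+N_{>k}(t)\big). \tag{5}$$

*Proof.* The log-likelihood is strictly concave for $t\ge1$. Its derivative at $x_k$ is $-L_k(t)\,\Phi'(0)/(\theta(1-\theta))$, which gives 1). Part 2) follows from strict monotonicity, since there are finitely many $i,k,l,y$. In particular, $\psi_{ik}(y)-(y-\theta)$ is at least $\gamma$ for $i<k$ and at most $-\gamma$ for $i>k$. Summing over rounds gives 3). □

The safety bounds [1, Theorem 6] and [2, Theorem 2] assume (1). The closest results under a false model concern the continual reassessment method (CRM). Shen and O'Quigley [4] proved convergence to the correct dose when the truth is close to the model. Cheung and Chappell [5] proposed weaker conditions, and Azriel [6] proved them sufficient. These conditions failed on more than half of the random curves examined in [7]. Limits of action frequencies in general misspecified learning are studied in [8], and the link between likelihood designs and stochastic approximation on a continuum of doses goes back to [9].

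Average constraints can also be enforced by an explicit budget or virtual queue [10], [11]. The algorithm below has neither, because its likelihood does that work. To our knowledge, no toxicity bound for such a design was previously known that holds uniformly over arbitrary true curves.

### A. Likelihood Estimation

#### 1) Problem Formulation

The constraint in [1] is $\mathbb P[n^{-1}\sum_{t\le n}Y_t\le\theta]\ge1-\delta$. We bound the probability of the larger failure event,

$$\bar e(n)=\mathbb P\Big[\frac1t\sum_{s\le t}Y_s>\theta\ \text{ for some }t\ge n\Big].$$

Fix $\sigma\in(0,\theta]$, and call dose $k$ *critical* if $|p_k-\theta|<\sigma$. For $0\le m\le K-1$, let

$$\mathcal P(m,\sigma)=\{p\in[0,1]^K:\ p_1\le\theta-\sigma,\text{ and at most }m\text{ doses are critical}\}.$$

The class $\mathcal P(K-1,\sigma)$ restricts only the lowest dose. Some such restriction is needed, since no design controls the average when all doses are unsafe.

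For Algorithm 1 we assume distinct efficacies, with $\Delta=\min_{k\ne l}|q_k-q_l|>0$.

#### 2) Algorithm Description

Algorithm 1 is the conservative algorithm of [1] with the estimator replaced and the confidence radius removed. The lowest dose is always available.

**Algorithm 1** Likelihood Dose Allocation

**Input:** the working model and $\theta$.

1. **for** $t=1,2,\dots$ **do**
2. Form the available set $\mathcal D_1(t)=\{1\}\cup\{k:\pi_k(\hat\beta(t-1))\le\theta\}$.
3. Give the dose $I(t)\in\mathcal D_1(t)$ maximizing $F(\hat q_k(t-1),N_k(t-1),t)$, with ties going to the lowest dose.
4. Observe $(X_t,Y_t)$. Update the empirical efficacies $\hat q_k(t)$ and the estimate $\hat\beta(t)$.
5. **end for**

Untried doses have index $+\infty$. Let $\mathrm{kl}$ denote the Bernoulli divergence. For $s\ge1$ and $t\ge3$, we require

$$\sup\{u\in[x,1]:s\,\mathrm{kl}(x,u)\le\log t\}\le F(x,s,t)\le x+\sqrt{c\log t/s} \tag{6}$$

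for some constant $c$. By Pinsker's inequality, both indices of [1] qualify: KL-UCB, and UCB-1 with $c\ge1/2$.

Fix a strict ranking of the doses, which for Algorithm 1 is by $q_k$. A round is *regular* if the top-ranked available dose is given. Let $D(t)$ count the irregular rounds among the first $t$.

#### 3) Performance Analysis

Constants $C,C_1,\dots$ may depend on $K,\theta,\sigma,\Delta,c$ and the working model, but not otherwise on $p$ or $q$. The value of $C$ may change between lines.

The first lemma adapts the usual analysis of index rules with changing available sets [12], [13].

**Lemma 3.** *There are events $B_2,B_3,\dots$ with $\mathbb P[B_i]\le C2^{-i}$, where $B_i$ depends only on the first $2^{i+1}$ efficacy outcomes at each dose, that have the following property. Let $j\ge1$ and $T\ge2$. If no $B_i$ with $2^j<2^i\le T$ occurs, then*

$$D(T)\le C(2^j+\log T),$$

*whatever the nonempty available sets are.*

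*Proof.* Let $\bar X_{k,s}$ be the mean of $X_{k,1},\dots,X_{k,s}$. Let $B_i$ be the event that, for some $k$ and $s\le2^{i+1}$, one of the following holds:

- $\bar X_{k,s}<q_k-\Delta/2$ and $s\,\mathrm{kl}(\bar X_{k,s},q_k-\Delta/2)>\log 2^i$;
- $s\ge2^i$ and $\bar X_{k,s}>q_k+\Delta/4$.

For $x\le q'\le q$ we have $\mathrm{kl}(x,q)\ge\mathrm{kl}(x,q')+2(q-q')^2$. By Chernoff's bound, the first alternative has probability at most $2^{-i}e^{-s\Delta^2/2}$. The second has probability at most $e^{-s\Delta^2/8}$. Summing over $k$ and $s$ bounds $\mathbb P[B_i]$.

Now take $2^{j+1}\le t\le T$. By (6), every dose $l$ has index at least $q_l-\Delta/2$. If round $t$ is irregular and $I(t)=k$, the index of $k$ is therefore at least $q_k+\Delta/2$. Put $s=N_k(t-1)$. Either $s<2^{j+1}$, or $\bar X_{k,s}\le q_k+\Delta/4$ and (6) gives $s\le16c\Delta^{-2}\log T$. Each pair $(k,s)$ occurs at most once. □

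**Lemma 4.** *Let $W(j)=\sum_{u\le j}(\xi_u-\theta)$, with $\xi_u$ i.i.d. Bernoulli of any mean $\mu\in[0,1]$. Put*

$$\Gamma(z)=\sup\{j\ge0:\ \max_{i\le j}W(i)\le z,\ W(j)\ge-z\}.$$

*For $z\ge1$ and $u>0$,*

$$\mathbb P[\Gamma(z)>u]\le Cz/\sqrt u. \tag{7}$$

*If $\mu\ge\theta$, the same bound holds for $\mathbb P[\max_{i\le u}W(i)\le z]$.*

*Proof.* We may assume that $u$ is an integer with $u\ge z^2$. Put $v=\theta(1-\theta)$.

For $\mu=\theta$, let $\rho$ be the exit time from $[-\sqrt u,z]$. Then $W(\rho)\in[-\sqrt u-1,z+1]$ and $\mathbb EW(\rho)=0$. Hence

$$\mathbb P[W(\rho)<-\sqrt u]\le\frac{z+1}{\sqrt u},\qquad v\,\mathbb E\rho=\mathbb EW(\rho)^2\le(z+1)(\sqrt u+1).$$

The event $\max_{i\le u}W(i)\le z$ requires $W(\rho)<-\sqrt u$ or $\rho>u$. This proves both claims for $\mu=\theta$. Monotone coupling extends them to $\mu>\theta$.

For $\mu<\theta$, let $\rho'$ be the first $j\ge u$ with $W(j)\ge-z$. On $\{\rho'=j\}$, consider the likelihood ratio of $\mu$ against $\theta$ for the first $j$ steps. It is at most $1$ if $W(j)\ge0$. Otherwise it is at most

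$$\exp\{j\,\mathrm{kl}(\theta+W(j)/j,\theta)\}\le\exp\{W(j)^2/(jv)\}\le e^{1/v}.$$

Summing over $j$ gives $\mathbb P_\mu[\Gamma(z)>u]\le e^{1/v}\,\mathbb P_\theta[\max_{i\le u}W(i)\le z]$. □

Put $\epsilon=\min(\sigma/2,\gamma/4)$. For $n\ge2$, let $G_n$ be the event that

$$\Big|\sum_{u=i+1}^{j}(Y_{k,u}-p_k)\Big|\le\epsilon(j-i)+\frac{\log 2n}{2\epsilon}\quad\text{for all }k\text{ and }0\le i<j\le2n.$$

By Hoeffding's inequality, each of these conditions fails with probability at most $2(2n)^{-4}$. Thus $\mathbb P[G_n^c]\le K/n^2$.

The next lemma is the main step. It is deterministic, and it holds for any selection rule and any ranking. It says that a violation confines the walk of each dose, on a scale set by the use of higher doses.

**Lemma 5.** *Let $A\ge\log2n$. Suppose that $G_n$ holds, $D(2n)\le A$, and $S(T)>0$ for some $T\le2n$. Put $N_k=N_k(T)$ and $Z_k=A+N_{>k}(T)$. Then*

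$$W_k(N_k)\ge-C_1Z_k\quad(k\ge1),\qquad\max_{j\le N_k}W_k(j)\le C_1Z_k\quad(k\ge2). \tag{8}$$

*Proof.* For $k=1$, use $0<S(T)\le W_1(N_1)+Z_1$.

Call a dose a *record* if it outranks all lower doses. By (2), $\mathcal D_1(t)$ is an initial segment of the doses. Its top-ranked element is therefore its highest record, which we denote by $J(t)$. A dose that is not a record is used only in irregular rounds. It has $N_k\le A$, so (8) holds for it.

Fix a record $k\ge2$, and let $i$ be the preceding record. Note that $J(t)\ge k$ exactly when $L_k(t-1)\le0$. Let $\tau$ be the last round up to $T$ with $J(\tau)\ge k$. It exists because $L_k(0)=0$. We claim that

$$M:=N_{<k}(\tau)\le CZ_k. \tag{9}$$

We use the following observation. In any interval of rounds up to $T$, the set $\mathcal R$ of rounds with $J(t)=i$ differs in at most $A$ rounds from the set with $I(t)=i$. The latter set yields consecutive terms of $(Y_{i,u})_u$, to which $G_n$ applies.

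*Case 1: $p_i\ge\theta-\gamma/2$.* Since $\psi_{ik}(y)\ge y-\theta+\gamma$, every such $\mathcal R$ satisfies

$$\sum_{t\in\mathcal R}\psi_{I(t),k}(Y_t)\ge\gamma|\mathcal R|/4-CA. \tag{10}$$

Let $s$ be the last round before $\tau$ with $J(s)<i$, or $s=0$ if there is none. If $s>0$, then $L_i(s-1)>0$, so $L_k(s-1)>\gamma(s-1)$ by (2). Let $s'$ be the next round with $J(s')\ge k$. All rounds strictly between $s$ and $s'$ have $J=i$, so (10) gives

$$0\ge L_k(s'-1)\ge\gamma(s-1)-H-CA.$$

Thus $s\le CA$.

Now let $\mathcal R$ consist of the rounds in $(s,\tau)$ with $J=i$. Each maximal run of such rounds starts with $L_k>0$ and ends with $L_k\le0$. The left side of (10) is therefore nonpositive, and $|\mathcal R|\le CA$. Hence $M\le s+|\mathcal R|+A\le CA$.

*Case 2: $p_i<\theta-\gamma/2$.* Over any interval on which $J=i$, the observation shows that $L_i$ and $S$ each increase by at most $CA$. Also $L_k(\tau)\le H$, so $L_i(\tau)\le H-\gamma\tau$ by (2).

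Suppose that some round in $(\tau,T]$ has $J<i$, and let $s$ be the first. Then

$$0<L_i(s-1)\le H-\gamma\tau+CA,$$

so $M\le\tau\le CA$. Otherwise $J=i$ throughout $(\tau,T]$, and (3) gives

$$0<S(T)\le S(\tau)+CA\le H-\gamma M+2HZ_k+CA.$$

This proves (9) in both cases.

By (5) and (9), $|L_k(t)-W_k(N_k(t))|\le CZ_k$ for all $t\le\tau$. A regular use of dose $k$ in a round $t\le T$ has $t\le\tau$ and $L_k(t-1)\le0$. It therefore leaves $W_k$ at most $CZ_k+1$. Irregular uses add at most $A$ in total. This proves the second part of (8).

If $\tau<T$, then $L_k(\tau)>0$, and dose $k$ is used at most $A$ more times up to $T$. If $\tau=T$, then $0<S(T)\le W_k(N_k)+M+Z_k$. Either way, the first part of (8) follows. □

Let $V_n$ be the event that $S(T)>0$ for some $T\in[n,2n]$.

**Lemma 6.** *Let $p\in\mathcal P(m,\sigma)$ and $A\ge\log2n$. Let $B$ be an event determined by the first $\lfloor A\rfloor$ outcome pairs at each dose. For any selection rule and any ranking,*

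$$\mathbb P[B\cap G_n\cap\{D(2n)\le A\}\cap V_n]\le CA\,n^{-2^{-m}}\,\mathbb P[B].$$

*Proof.* On the event in question, choose $T\in[n,2n]$ with $S(T)>0$ and apply Lemma 5.

If $p_k\le\theta-\sigma$, then $G_n$ gives $W_k(N_k)\le-\sigma N_k/2+CA$. If $p_k\ge\theta+\sigma$, then $k\ge2$ and $W_k(N_k)\ge\sigma N_k/2-CA$. Thus (8) gives $N_k\le CZ_k$ for every noncritical dose.

For a critical dose, which has $k\ge2$, let $\Gamma_k$ be the function of Lemma 4 built from the outcomes $Y_{k,u}$ with $u>\lfloor A\rfloor$. Since $|W_k(\lfloor A\rfloor)|\le Z_k$, (8) gives

$$N_k\le A+\Gamma_k((C_1+1)Z_k).$$

For a large enough constant $C_2$, define $U_K=A$ and

$$U_{k-1}=\begin{cases}C_2U_k,&k\text{ noncritical},\\ 2U_k+\Gamma_k(C_2U_k),&k\text{ critical}.\end{cases}$$

Put $Z_0=A+T$, so that $Z_{k-1}=Z_k+N_k$. Each $\Gamma_k$ is nondecreasing, so $Z_k\le U_k$ by induction. In particular $U_0>n$. The variable $U_0$ is independent of $B$, and $\Gamma_k$ is independent of $U_k$.

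Let $\nu$ be the number of critical doses above $k$. We show by downward induction that

$$\mathbb P[U_k>u]\le CA\,u^{-2^{-\nu}}\quad(u>0). \tag{11}$$

For $\nu=0$ this holds because $U_k\le CA$. A noncritical step only changes the constant. At a critical step, (7) and $U_k\ge1$ give

$$\mathbb P[U_{k-1}>u\mid U_k]\le C\min(1,U_k/\sqrt u).$$

If $\nu=0$, this is at most $CA/\sqrt u$. If $\nu\ge1$, put $\kappa=2^{-\nu}\le1/2$. Then

$$\mathbb E\min(1,U_k/\sqrt u)=\int_0^1\mathbb P[U_k>x\sqrt u]\,dx\le CA\,u^{-\kappa/2}\int_0^1x^{-\kappa}\,dx.$$

This proves (11). Take $k=0$ and $u=n$. □

**Theorem 7.** *Suppose that Assumption 1 and (6) hold and the efficacies are distinct. For every $p\in\mathcal P(m,\sigma)$ and $n\ge2$, Algorithm 1 satisfies*

$$\bar e(n)\le C\,n^{-2^{-m}}\log n.$$

*In particular, whenever $p_1<\theta$, almost surely $\sum_{t\le n}Y_t\le\theta n$ for all but finitely many $n$.*

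*Proof.* Let $B_1$ be the sure event. Let $j$ be the largest index with $2^j\le2n$ for which $B_j$ occurs. Lemma 3 gives $D(2n)\le A_j:=C(2^j+\log2n)$, where we take $C\ge2$. The event $B_j$ depends only on the first $\lfloor A_j\rfloor$ pairs at each dose. Applying Lemma 6 for each possible $j$,

$$\mathbb P[V_n]\le\frac K{n^2}+Cn^{-2^{-m}}\sum_{j\le\log_2(2n)}(2^j+\log2n)\,2^{-j}\le Cn^{-2^{-m}}\log n.$$

Sum this bound over $n,2n,4n,\dots$. For the last statement, take $m=K-1$ and $\sigma=\theta-p_1$, and let $n\to\infty$. □

The same argument applies to the two-stage likelihood CRM [14] with target $\theta_0$. Until the first toxicity, this design follows a fixed schedule that gives dose $K$ to all patients after the first $b$. It then gives the dose whose fitted toxicity is closest to $\theta_0$, with ties going upward. If all outcomes so far are toxic, it gives dose 1.

The calibration of Lee and Cheung [15] with half-width $\omega$ makes $\pi_{k-1}=\theta_0-\omega$ whenever $\pi_k=\theta_0+\omega$.

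**Corollary 8.** *Put $\theta=\theta_0+\omega$. Under Assumption 1, the two-stage likelihood CRM with this calibration satisfies $\bar e(n)\le Cn^{-2^{-m}}\log n$ for all $p\in\mathcal P(m,\sigma)$ and $n\ge2$. Here $C$ may also depend on $b$, and efficacy plays no role.*

*Proof.* Dose $k$ is at least as close to $\theta_0$ as dose $k-1$ exactly when $\pi_{k-1}+\pi_k\le2\theta_0$. By the calibration, this is equivalent to $\pi_k\le\theta$. So the second stage gives the highest available dose. Ranking the doses by level gives $D(t)\le b$. Apply Lemma 6 with $A=b+\log2n$ and the sure event, and sum as before. □

The halving of the exponent is a real effect. A critical dose that takes over at time $u$ inherits a score of order $-u$, and a driftless walk needs about $u^2$ steps to use this up.

**Theorem 9.** *Suppose that Assumption 1 and (6) hold and $2\le m\le K-1$. Put $k_0=K-m+1$. Let $p_k=0$ for $k<k_0$ and $p_k=\theta$ for $k\ge k_0$, so that $p$ is monotone and lies in $\mathcal P(m,\sigma)$. Let $q_1<\dots<q_K$, with efficacy independent of toxicity. For all large $n$, Algorithm 1 satisfies*

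$$\mathbb P\Big[\frac1n\sum_{t\le n}Y_t>\theta\Big]\ge C^{-1}n^{-2^{-m}}.$$

*Proof.* Realize the toxicities as $Y_t=\xi_t\mathbb 1\{I(t)\ge k_0\}$, where the $\xi_t$ are i.i.d. Bernoulli$(\theta)$ and independent of all efficacy outcomes. With $W(t)=\sum_{s\le t}(\xi_s-\theta)$,

$$W(t)-N_{<k_0}(t)\le S(t)\le W(t). \tag{12}$$

By Lemma 3, there is an efficacy event of probability at least $1/2$ on which $D(t)\le C_3\log t$ for all $t\ge2$, whatever the toxicities are. We work on this event.

If dose $k$ is available in rounds $1,\dots,t$, then $N_{<k}(t)\le D(t)$. With $C_4=2HC_3$, (4) and (12) then give

$$L_k(t)\le W(t)-\gamma N_{>k}(t)+C_4\log t. \tag{13}$$

Set $n_{k_0}=n$ and $n_{k+1}=\lfloor\sqrt{n_k}\rfloor$, so that $n_K\le n^{2^{1-m}}$. For a constant $t_0$ chosen below, define the following events.

- $E_K$: $\xi_1=\dots=\xi_{t_0}=0$, and $W(t)\le-C_4\log t$ for $t_0\le t\le n_K$.
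- $E_k$, for $k_0\le k<K$: $W(t)\le\gamma n_{k+1}/2$ for $n_{k+1}\le t\le n_k$, and $W(n_k)\ge\gamma n_{k+1}/4$.

*These events force a violation.* On $E_K$, we have $L_K(t)\le0$ for $t\le t_0$ because there is no toxicity. Induction with (13) extends this to $t\le n_K$.

Suppose that $L_{k+1}(t)\le0$ for all $t\le n_{k+1}$. Then $L_k(t)\le0$ at these times too, and $N_{>k}(n_{k+1})\ge n_{k+1}-C_3\log n$. On $E_k$, induction with (13) gives

$$L_k(t)\le-\gamma n_{k+1}/2+C\log n\le0\qquad(n_{k+1}<t\le n_k)$$

for large $n$. So dose $k_0$ is available throughout the first $n$ rounds. By (12), $S(n)\ge\gamma n_{k_0+1}/4-C_3\log n>0$.

*The probability of $E_K$.* This is a known moving-boundary estimate (see [16]), and we include a short proof. Condition on $\xi_1=\dots=\xi_{t_0}=0$. Let $\rho$ be the first $t\ge t_0$ with $W(t)>-C_4\log t$.

For large $t_0$, Lemma 4 gives $\mathbb P[\rho>u]\le Ct_0/\sqrt u$ when $u\ge2t_0$. Hence $\mathbb E\log\rho\le2\log t_0+C$, with $C$ independent of $t_0$. Fix $t_0$ so large that $C_4\mathbb E\log\rho\le\theta t_0/2$. For $T\ge t_0$, optional stopping gives

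$$\theta t_0=\mathbb E[-W(\rho\wedge T)]\le\theta t_0/2+\mathbb E[\,|W(T)|;\ \rho>T\,].$$

Also $\mathbb EW(\rho\wedge T)^2\le t_0^2+\mathbb E[\rho\wedge T]\le C\sqrt T$. The Cauchy–Schwarz inequality now yields $\mathbb P[\rho>T]\ge1/(C\sqrt T)$. Removing the conditioning costs the constant factor $(1-\theta)^{t_0}$, so

$$\mathbb P[E_K]\ge C^{-1}n_K^{-1/2}\ge C^{-1}n^{-2^{-m}}.$$

*The remaining events.* For large $n$, the event $E_{k+1}$ implies $W(n_{k+1})/n_{k+1}\in[-1,\gamma/4]$. The event $E_k$ holds if $W(t)/n_{k+1}$, on $[n_{k+1},n_k]$, stays within $\gamma/16$ of the line from its initial value to $3\gamma/8$.

Since $n_k-n_{k+1}\sim n_{k+1}^2$, Donsker's theorem bounds the probability of this below by a positive constant. The bound is uniform in the initial value, as one sees by covering $[-1,\gamma/4]$ with finitely many short intervals. The Markov property completes the proof. □

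For $K\ge3$ and increasing efficacies, Theorems 7 and 9 determine the worst-case sample size. As $\delta\to0$, the constraint of [1] holds for all of $\mathcal P(K-1,\sigma)$ from $n=\delta^{-2^{K-1}+o(1)}$ onward, and this exponent cannot be lowered.

When the model is true, the orders of regret and overdosing in [2] are retained.

**Theorem 10.** *Suppose that Assumption 1 and (6) hold, the efficacies are distinct, and $p_k=\pi_k(\beta^*)$ for all $k$. Suppose also that $p_1<\theta$ and no $p_k$ equals $\theta$. Then Algorithm 1 has regret $O(\log n)$ against the most effective safe dose, and it gives unsafe doses to $O(1)$ patients in expectation. These constants may depend on $\beta^*$.*

*Proof.* At dose $i$, the mean of $\psi_{ik}(Y)$ is a positive multiple of $\Phi(x_i-\beta^*)-\Phi(x_i-x_k)$. For every $i$, this has the sign of $p_k-\theta$. By Azuma's inequality, the probability that $\mathcal D_1(t)$ differs from the set of safe doses decays exponentially in $t$. This bounds the overdoses.

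In any other round, regret is incurred only if the round is irregular. Lemma 3 gives $\mathbb ED(n)\le C\log n+C\sum_{j\le\log_2n}2^j\mathbb P[B_j]=O(\log n)$. □

*Remark on the selection rule.* Theorem 7 does not extend to all ways of choosing among available doses. Take $p=(0,1,1)$. Give dose 1 to $N$ patients, and then always give the highest available dose. Put $u_k=-\psi_{1k}(0)$.

Dose 3 is used $T_3=Nu_3/(1-\theta)+O(1)$ times. Dose 2 is then used $T_2$ times before it too becomes unavailable, where $(1-\theta)T_2+\psi_{32}(1)T_3=Nu_2+O(1)$. At that moment

$$S=N\Big[u_2-\theta+u_3\Big(1-\frac{\psi_{32}(1)}{1-\theta}\Big)\Big]+O(1).$$

As $x_1\uparrow x_2$, we have $u_2\to\theta$, while the last term in the bracket has a positive limit. The excess is then linear in $N$.

*Remark on scope.* Under a false model we bound the total number of toxicities. We do not bound regret or the risk to an individual patient, and the constants are not optimized for small trials. Tied efficacies are not covered. Ties can be broken by subtracting known constants $\eta_k$ from the indices. If the values $q_k-\eta_k$ are distinct, the proofs of Lemma 3 and Theorem 7 apply with the ranking by these values.

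### B. Averaged Estimation

#### 1) Problem Formulation

We now show that Theorem 7 fails for the estimator of [1], [2]. Take model (1) with $K=2$, $q_1<q_2$ and $0<p_1<p_2<1$. Put

$$a_k=\frac{\log p_k}{\log b_k},\qquad a^\circ=\frac{\log\theta}{\log b_2}.$$

Suppose that $a_2<a^\circ<a_1$. Then dose 2 is unsafe, but the model fitted to dose 1 declares it safe.

#### 2) Algorithm Description

Let $\hat p_k(t)$ be the empirical toxicity at dose $k$. Let $\mathcal A\subset(0,\infty)$ be a compact interval containing $a_1$ and $a_2$. The estimator is

$$\hat a_k(t)=\arg\min_{a\in\mathcal A}|b_k^{\,a}-\hat p_k(t)|,\qquad\hat a(t)=\sum_k\frac{N_k(t)}t\,\hat a_k(t).$$

Dose 1 is always available. Dose 2 is available when $\hat a(t-1)+\alpha(t)\ge a^\circ$, where $\alpha(t)\to0$. Either sign of $\alpha(t)$ is allowed, which covers the confidence radii of both [1] and [2]. Selection uses an index satisfying (6).

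#### 3) Performance Analysis

**Theorem 11.** *In this setting, almost surely,*

$$\frac1n\sum_{t\le n}Y_t\to(1-w)p_1+wp_2,\qquad w=\frac{a_1-a^\circ}{a_1-a_2}.$$

*The limit tends to $1$ as $p_1\downarrow0$ and $p_2\uparrow1$, with $\mathcal A$ enlarged accordingly.*

*Proof.* If $N_k(t)\to\infty$, then $\hat a_k(t)\to a_k$. Otherwise the weight of the bounded quantity $\hat a_k(t)$ tends to zero. Hence, almost surely,

$$\hat a(t)-a^\circ=(a_1-a_2)\big(w-N_2(t)/t\big)+o(1).$$

Fix $\eta>0$. For large $t$, dose 2 is given in round $t+1$ only if $N_2(t)\le(w+\eta)t$. Dose 1 is given in a regular round $t+1$ only if $N_1(t)\le(1-w+\eta)t$. Lemma 3 and the Borel–Cantelli lemma give $D(n)=O(\log n)$ almost surely. Therefore $N_2(n)/n\to w$, and the strong law gives the stated limit.

Finally, $p_1\downarrow0$ gives $a_1\to\infty$, and hence $w\to1$. □

For example, take $\theta=0.3$, $(b_1,b_2)=(0.25,0.3)$ and $(p_1,p_2)=(0.05,0.7)$. The long-run toxicity rate is then about $0.45$, whereas Algorithm 1 eventually stays at or below $0.3$.

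The averaged estimator does control the geometric mean in this setting, since $p_1^{1-w}p_2^{\,w}\le b_2^{\,(1-w)a_1+wa_2}=\theta$. The safety constraint concerns the arithmetic mean, which is what the likelihood score controls.
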